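\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\mc}{\mathcal}
\newcommand{\g}{\mathfrak g}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\title{The Sparse Noncommutative Positivstellensatz:\\ Counterexample, Correction and Degree Bounds}
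\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we show that the correlatively sparse hierarchy for noncommutative eigenvalue optimization can converge to the wrong value, even with the running intersection property and a ball constraint on each clique. This refutes the sparse Positivstellensatz of Klep, Magron and Povh. We then prove a sparse Positivstellensatz that does hold under these hypotheses. Its hierarchy keeps the cliques and the maximal block size, and has constant trace $2k+3$ on each clique at order $k$. It recovers every bound certified by the dense hierarchy, up to an error $\eps$, at an order polynomial in $1/\eps$.
\end{abstract}

\noindent\textbf{Keywords:} noncommutative polynomial optimization, correlative sparsity, Positivstellensatz, moment problem, constant trace property, semidefinite programming

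\section{Introduction}

\emph{Noncommutative (nc) polynomial optimization problems} ask for the least eigenvalue, or trace, of a polynomial in operators that obey polynomial inequalities. They arise in quantum information and in control. Lower bounds come from a hierarchy of \emph{semidefinite programs} (SDP) \cite{PNA}, which converges by the Positivstellensatz of Helton and McCullough \cite{HM}. With $n$ variables, its matrices at order $k$ have size about $n^k$.

Large instances are treated through \emph{correlative sparsity} (CS) \cite{Waki}, where the variables are covered by small cliques and each clique has its own moment matrix. For commuting variables, Lasserre \cite{Las} proved convergence when the cliques have the \emph{running intersection property} (RIP) and each carries a ball constraint. Klep, Magron and Povh \cite[Theorem 3.3]{KMP} stated the same theorem for nc variables. It is the convergence guarantee behind sparse eigenvalue optimization, see \cite{WM,book}. In particular it is invoked by Mai, Bhardwaj and Magron \cite[\S4.1]{MBM}, who showed that the ball constraints also give the \emph{constant trace property} (CTP), and used it to solve sparse quadratic problems in a thousand variables.

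Some limits of CS are known. A sparse sum of Hermitian squares need not be a sum of sparse ones \cite[Lemma 5.2]{KMP}. For matrix-valued objectives in commuting variables, convergence can fail \cite{MWG}, and it holds under an extra commutation hypothesis \cite{Guo}. Convergence rates are available for the commutative sparse hierarchy \cite{KMR} and for the Pauli algebra \cite{KLM,ABRB}. We know of no earlier objection to \cite[Theorem 3.3]{KMP}, and of no degree bound for a sparse nc hierarchy with general constraints.

In this article we show that the theorem is false, and we replace it. There are three contributions.

First, the sparse hierarchy has a gap at all orders on an open set of quadratic problems in three variables (Theorem \ref{thm:counter}). In general, finitely many redundant constraints cannot restore convergence unless some clique is enlarged to half of all variables (Theorem \ref{thm:norepair}).

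Secondly, we solve the sparse nc moment problem (Theorem \ref{thm:moment}). The missing condition is domination by a second sparse functional, which we call an \emph{envelope}. It is built from the maps $q\mapsto\sum_iX_iqX_i$ whose iterates produce the constant trace in \cite{MBM}. We obtain a sparse Positivstellensatz and a convergent hierarchy under the original hypotheses (Theorem \ref{thm:main}), with CTP (Theorem \ref{thm:ctp}). We also characterize the constraints for which the standard hierarchy converges (Corollary \ref{cor:criterion}).

Thirdly, we make the result effective. Any dense certificate yields a sparse one with loss $\eps$ at an order polynomial in $1/\eps$ (Theorem \ref{thm:rate}), and a polynomial order can be necessary (Proposition \ref{prop:lower}).

The bounds computed with the standard sparse hierarchy remain valid lower bounds. Our counterexamples concern neither trace minimization nor the CTP theorems of \cite{MBM}.

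\section{Definitions \& preliminaries}\label{sec:defs}

\subsection{Noncommutative polynomials}

Let $\R\lr{\ul X}$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that reverses words. We write $|w|$ for the length of a word, and $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$, let $\R\lr{\ul X(I)}$ be the subalgebra in the letters $X_i$, $i\in I$. Its words of length at most $d$ form the set $\mathbf W_d^I$, and $\mathbf W_d:=\mathbf W_d^{[n]}$. A \emph{sum of Hermitian squares} (SOHS) is a sum of polynomials $q^*q$. We abbreviate positive semidefinite to psd, and put
$\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\sigma_z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$.

\subsection{Algebraic and geometric structures}

\subsubsection{Cliques}
Fix \emph{cliques} $I_1,\dots,I_p$ with union $[n]$, where $p\ge2$. We assume RIP: each $j\ge2$ has a \emph{parent} $j'<j$ with $I_j\cap(I_1\cup\dots\cup I_{j-1})\subseteq I_{j'}$. This defines a \emph{clique tree} on $[p]$ with root $1$. The cliques that contain a given letter form a subtree. Put $\mc A_j:=\R\lr{\ul X(I_j)}$, and call the elements of $\mc A_1+\dots+\mc A_p$ \emph{sparse}. Define
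\[
\Phi_j(q):=\sum_{i\in I_j}X_i\,q\,X_i ,\qquad q\in\R\lr{\ul X}.
\]

\subsubsection{Quadratic modules and semialgebraic sets}
For each $j$, let $\g_j\subset\mc A_j$ be a finite set of symmetric polynomials that contains $1$ and the \emph{ball constraint} $1-\sum_{i\in I_j}X_i^2$. Other radii reduce to this case by scaling. An equation $h=0$ is entered as the pair $\pm h$. Put $\g:=\bigcup_j\g_j$.

Let $Q_k(\g)$ consist of the sums of terms $q^*gq$ of degree at most $2k$, with $g\in\g$ and $q\in\R\lr{\ul X}$. Define $Q_k(\g_j)$ in the same way with $g\in\g_j$ and $q\in\mc A_j$, and put $Q_k^{\cs}:=\sum_jQ_k(\g_j)$. Omitting $k$ means taking the union over all $k$. The set $\mc D_\g^\infty$ consists of the tuples $\ul A$ of bounded self-adjoint operators on a Hilbert space with $g(\ul A)\succeq0$ for all $g\in\g$.

\subsubsection{Sparse functionals}
For $k\le\infty$, let $\mc L_k$ be the cone of linear functionals $L$ on the sparse polynomials of degree at most $2k$ that satisfy $L(q^*)=L(q)$ and are nonnegative on $Q_k^{\cs}$. For finite $k$, nonnegativity says that $\mathbf D_k(L,I_j)\succeq0$ for all $j$. Here $\mathbf D_k(L,I_j)$ is block diagonal, with one block $(L(u^*gw))_{u,w}$ for each $g\in\g_j$, indexed by $\mathbf W^{I_j}_{k-\lceil\deg g/2\rceil}$. The ball constraints and the Cauchy--Schwarz inequality give
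\begin{equation}\label{eq:bounded}
|L(w)|\le L(1)\qquad\text{for $L\in\mc L_k$ and all sparse words $w$ with }|w|\le2k.
\end{equation}

\subsection{Eigenvalue minimization}

For a sparse symmetric $f$, the problem and its \emph{standard sparse hierarchy} are
\begin{align*}
\lambda_{\min}(f)&:=\inf\{\lr{f(\ul A)v,v}:\ul A\in\mc D_\g^\infty,\ \|v\|=1\},\\
\tau_k^{\cs}&:=\inf\{L(f):L\in\mc L_k,\ L(1)=1\}.
\end{align*}
We set $\inf\emptyset=+\infty$. All orders are at least $k_{\min}$, the least $k$ such that $f$ and all $g\in\g$ have degree at most $2k$. We use two known results.

\begin{theorem}[{\cite[Theorem 1.2]{HM}}]\label{thm:HM}
If $\lambda_{\min}(f)>0$, then $f\in Q(\g)$.
\end{theorem}

Let $Q_k^\circ(\g_j)$ be the set of elements of $Q_k(\g_j)$ that have a representation in which the Gram matrix of every $g\in\g_j$ is positive definite.

\begin{theorem}[{\cite[Theorem 4.2]{MBM}}]\label{thm:MBM}
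For all $j$ and $k\ge k_{\min}$, one has $1\in Q_k^\circ(\g_j)$.
\end{theorem}

The assertion of \cite[Theorem 3.3]{KMP} is that $f\in Q^{\cs}$ whenever $f$ is positive definite on $\mc D_\g^\infty$. It would imply $\tau_k^{\cs}\to\lambda_{\min}(f)$.

\section{Failure of the standard sparse hierarchy}

\subsection{A quadratic counterexample}

\begin{theorem}\label{thm:counter}
Take the cliques $\{X,Y\}$ and $\{Y,Z\}$ with their ball constraints, and
\[
f=-X^2-Y,\qquad h_1=XY+YX=0,\qquad h_2=Y-Z^2=0 .
\]
Then $\lambda_{\min}(f)=-1$, while $\tau_k^{\cs}=-5/4$ for every $k\ge1$. In particular, $f+9/8$ is positive definite on $\mc D_\g^\infty$ and does not belong to $Q^{\cs}$.

Moreover, consider all problems on these cliques with a quadratic objective and, besides the balls, two quadratic inequalities per clique. On a nonempty open set of such data, $\sup_k\tau_k^{\cs}<\lambda_{\min}(f)$.
\end{theorem}

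\begin{proof}
In a feasible triple of operators, $Y=Z^2\succeq0$ and $X$ commutes with $Y^2$. Hence $X$ commutes with $(Y^2)^{1/2}=Y$, and so $XY=0$. The positive contractions $X^2$ and $Y$ thus have orthogonal ranges, and $f\succeq-1$. The point $(1,0,0)$ attains $-1$.

On the first clique, let $L$ be the vector state of $(X,Y)=(\frac{\sqrt3}2\sigma_x,\frac12\sigma_z)$ at the first basis vector. On the second, let $L$ be evaluation at $(Y,Z)=(\frac12,\frac1{\sqrt2})$. Each pair satisfies the constraints of its clique, and both give $L(Y^r)=2^{-r}$. So $L\in\mc L_\infty$, and $L(f)=-5/4$. The reverse bound follows from $f+\frac54=(1-X^2-Y^2)+(Y-\frac12)^2$.

For the last claim, fix a representation of $f+17/16$ in $Q(\g)$, by Theorem \ref{thm:HM}. Perturb the data $(f,\pm h_1,\pm h_2)$ by at most $\delta$. Feasible tuples of the new problem consist of contractions and satisfy $\pm h_j\succeq-O(\delta)$. Evaluating the representation shows that the new minimum is at least $-9/8$ if $\delta$ is small. This neighborhood contains $(f,\gamma\pm h_1,\gamma\pm h_2)$ for small $\gamma>0$. For all data near that point, the two pairs above remain feasible for their cliques, so $\tau_k^{\cs}\le-6/5$ for all $k$.
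\end{proof}

\begin{remark}
The proof in \cite{KMP} applies an amalgamation theorem for $C^*$-algebras. It needs a homomorphism that sends the Gelfand--Naimark--Segal (GNS) operators of an overlap to those of a clique. Above, it would have to send $\frac12$ to $\frac12\sigma_z$. The state does not see the eigenvalue $-\frac12$ of $Y$ until $X$ has been applied, so the second clique cannot exclude it.
\end{remark}

\begin{remark}\label{rem:convex}
Convexity does not help. Take the balls, the constraint $\frac18-Y^2-Z^2\succeq0$, and $f=-XY^2X$. Then $\lambda_{\min}(f)\ge-\frac18$. The pair $(X,Y)=\frac1{\sqrt2}(\sigma_x,\diag(0,1))$ at the first basis vector, together with $(Y,Z)=(0,0)$, gives $\tau_k^{\cs}\le-\frac14$ for all $k$.
\end{remark}

\subsection{Redundant constraints and larger cliques}

One may try to repair such examples by adding valid constraints or by merging a few cliques. The next result shows that both measures together fail in general.

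\begin{theorem}\label{thm:norepair}
For every even $n\ge4$ there is a system $\g$ as in \S\ref{sec:defs}, with cliques of size three, that has the following property. Let $\g'\supseteq\g$ be any finite set of symmetric polynomials that are psd on $\mc D_\g^\infty$, and choose any new cliques with RIP. Let $Q'$ be the resulting sparse cone, where each new clique receives all elements of $\g'$ in its letters. If $Q'$ contains every symmetric $f$ that is sparse for the original cliques and has $\lambda_{\min}(f)>0$, then some new clique has at least $n/2$ letters.
\end{theorem}

\begin{proof}
Write $n=2m+2$. The cliques are $\{Y_1,Y_2,X_l\}$ and $\{Y_1,Y_2,Z_l\}$ for $l\in[m]$. Put $c_l=l/(4m)$. Besides the balls, we require for each $l$ that $Y_1,Y_2,Z_l$ commute (written as $-q^*q\succeq0$ for each commutator $q$), and that
\[
\tfrac14-Z_l^2\succeq0,\qquad Z_l(Y_1-c_l)+(Y_1-c_l)Z_l-Y_2\succeq0 .
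\]
The joint spectrum of a feasible $(Y_1,Y_2)$ then lies in
$\Gamma:=\{y\in\R^2:y_2\le|y_1-c_l|\text{ for all }l\}$.

Suppose that $X_i$ and $Z_j$ share no new clique. For $\|y\|<\frac12$, define a tuple $\ul A(y)$ by
\[
Y_r=\diag(0,y_r),\qquad Z_l=\diag\big(0,\tfrac12\sgn(y_1-c_l)\big),\qquad X_i=\tfrac12\sigma_x,\qquad X_l=0\ \ (l\ne i).
\]
It is feasible when $y\in\Gamma$. Choose an open disc $O$ around $(c_j,0)$ so small that the $Z_l$ with $l\neq j$ are constant on $O$, and that $\Gamma\cap O=\{y\in O:y_2\le|y_1-c_j|\}$. For $g\in\g'$ not involving $Z_j$, the trace and determinant of $g(\ul A(y))$ are polynomials in $y\in O$, nonnegative on $\Gamma\cap O$.

We claim that these finitely many polynomials are all nonnegative at some $y^\circ\in O\setminus\Gamma$. This is the classical argument that three quadrants do not form a basic semialgebraic set. Put $\ell=y_2-y_1+c_j$, and write each nonzero polynomial as $\ell^e\psi$ with $\ell\nmid\psi$. Within $O$, the part $y_1<c_j$ of the line $\ell=0$ is interior to $\Gamma$. Hence $e$ is even, and $\psi\ge0$ on $\Gamma\cap O$ by continuity. The part $y_1>c_j$ lies on the boundary of $\Gamma$, and every $\psi$ is positive at all but finitely many of its points. Any $y^\circ\notin\Gamma$ close enough to a common point of positivity proves the claim.

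Let $L$ be the vector state of $\ul A(y^\circ)$ at the first basis vector. A new clique that contains $X_i$ omits $Z_j$, so $\ul A(y^\circ)$ satisfies its constraints. On a new clique without $X_i$, the functional $L$ is evaluation at the feasible point $0$. Thus $L\ge0$ on $Q'$. Let $\delta>0$ be the distance from $y^\circ$ to $\Gamma$, and put
\[
f=X_i\big((Y_1-y_1^\circ)^2+(Y_2-y_2^\circ)^2-\delta^2\big)X_i+\delta^2/8 .
\]
Then $\lambda_{\min}(f)\ge\delta^2/8$ and $L(f)=-\delta^2/8$, contrary to the hypothesis on $Q'$.

So every $X_i$ shares a new clique with every $Z_j$. By RIP, the graph joining letters that share a clique is chordal, and each of its complete subgraphs lies in a clique \cite{BP}. Two nonadjacent $X$'s and two nonadjacent $Z$'s would form a chordless $4$-cycle. Hence the $X$'s or the $Z$'s are pairwise adjacent. Adding one letter of the other kind gives a complete subgraph on $m+1$ letters.
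\end{proof}

\section{A convergent hierarchy with correlative sparsity}

\subsection{Envelopes and the sparse moment problem}

\begin{definition}[Envelope]
Let $k\le\infty$ and $L,\Lambda\in\mc L_k$. We call $\Lambda$ an \emph{envelope} of $L$ if, for all $j\in[p]$ and all $q\in\mc A_j$ of degree less than $k$,
\begin{equation}\label{eq:env}
\Lambda(q^*q)\ \ge\ L(q^*q)+\frac1{2p}\,\Lambda\big(\Phi_j(q^*q)\big).
\end{equation}
\end{definition}

Iterating \eqref{eq:env} gives, for $q\in\mc A_j$ with $\deg q+r<k$,
\begin{equation}\label{eq:iter}
\sum_{|w|=r}L(w^*q^*qw)\le\sum_{|w|=r}\Lambda(w^*q^*qw)\le(2p)^r\Lambda(q^*q),
\end{equation}
where $w$ runs over words in $\mc A_j$. Thus $\Lambda$ detects everything that words can reach from $L$ or from $\Lambda$ itself.

\begin{theorem}\label{thm:moment}
For $L\in\mc L_\infty$ with $L(1)=1$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $\ul A\in\mc D_\g^\infty$ and a unit vector $v$ with $L(q)=\lr{q(\ul A)v,v}$ for all sparse $q$.
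\item[(ii)] $L$ has an envelope $\Lambda$ with $\Lambda(1)=2$.
\item[(iii)] $L$ has an envelope.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and extend $L$ to $\R\lr{\ul X}$ by the same formula. Put $\Phi=\sum_j\Phi_j$. The balls give $\|\Phi(q)(\ul A)\|\le p\|q(\ul A)\|$. Hence $\Lambda_0=\sum_{r\ge0}(2p)^{-r}L\circ\Phi^r$ converges, is nonnegative on $Q(\g)$, and has $1\le\Lambda_0(1)\le2$. It is an envelope because $\Lambda_0=L+\frac1{2p}\Lambda_0\circ\Phi$. Multiplying it by $2/\Lambda_0(1)\ge1$ gives (ii). Clearly (ii) implies (iii).

Assume (iii), and let $\Lambda$ be an envelope. For a subset $S$ of a clique, let $(\pi_S,v_S)$ and $(\varrho_S,\xi_S)$ be the GNS representations of $\R\lr{\ul X(S)}$ defined by $L$ and $\Lambda$, with their cyclic vectors. The letters act as contractions. A superscript $\infty$ denotes a direct sum of countably many copies. The representation $\Theta_j:=\pi_{I_j}\oplus\varrho_{I_j}^\infty$ satisfies the constraints $\g_j$. We claim that for $S\subseteq I_j$, its restriction to the letters of $S$ satisfies
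\begin{equation}\label{eq:restrict}
\Theta_j|_S\ \cong\ \pi_S\oplus\varrho_S^\infty,
\end{equation}
through a unitary that sends $v_{I_j}$ to $v_S$.

Let $\eta$ be the result of applying a word $w\in\mc A_j$ to the cyclic vector of one summand of $\Theta_j$. By \eqref{eq:iter},
\[
\|\Theta_j(q)\eta\|^2\le(2p)^{|w|}\,\|\varrho_S(q)\xi_S\|^2,\qquad q\in\R\lr{\ul X(S)}.
\]
So there is a bounded intertwiner from $\varrho_S$ to $\Theta_j|_S$ that sends $\xi_S$ to $\eta$. These countably many vectors $\eta$ span a dense subspace. Summing the intertwiners with small positive weights gives a bounded intertwiner from $\varrho_S^\infty$ to $\Theta_j|_S$ with dense range. By polar decomposition, $\Theta_j|_S$ is equivalent to a subrepresentation of $\varrho_S^\infty$.

Under the letters of $S$, the cyclic vectors of the summands of $\Theta_j$ generate a copy of $\pi_S\oplus\varrho_S^\infty$. Let $\kappa$ be the representation on its orthogonal complement. By the previous paragraph, $\varrho_S^\infty\cong\kappa\oplus\kappa'$ for some $\kappa'$. Therefore
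$\varrho_S^\infty\cong\kappa^\infty\oplus\kappa'^{\infty}\cong\kappa\oplus\varrho_S^\infty$, which proves \eqref{eq:restrict}.

For $j\ge2$ with parent $j'$, apply \eqref{eq:restrict} to both cliques with $S=I_j\cap I_{j'}$. We get a unitary from the space of $\Theta_j$ to that of $\Theta_{j'}$, which intertwines the shared letters and sends $v_{I_j}$ to $v_{I_{j'}}$. Use these unitaries to move every $\Theta_j$ to the space of $\Theta_1$. By RIP, each letter is assigned a single operator. The resulting tuple and the vector $v_{I_1}$ satisfy (i).
\end{proof}

Matching representations after infinite amplification is the usual way to amalgamate $C^*$-algebras \cite{Bla}. The role of \eqref{eq:env} is to supply the faithfulness that this requires, through one linear matrix inequality per clique.

\subsection{The sparse Positivstellensatz}

The \emph{envelope hierarchy} is
\begin{equation}\label{eq:sdp}
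\tau_k^{\env}:=\inf\{L(f):L,\Lambda\in\mc L_k,\ L(1)=1,\ \Lambda(1)=2,\ \Lambda\text{ is an envelope of }L\}.
\end{equation}
This is an SDP. Its constraint on clique $j$ is
\[
\mathbf D_k^{\env}(L,\Lambda,I_j):=\diag\big(\mathbf D_k(L,I_j),\ \mathbf D_k(\Lambda,I_j),\ \mathbf E_{k,j}\big)\succeq0,
\]
where $\mathbf E_{k,j}$ has entries $(\Lambda-L-\frac1{2p}\Lambda\circ\Phi_j)(u^*w)$ for $u,w\in\mathbf W_{k-1}^{I_j}$. Compared with the standard hierarchy, the number of unknowns doubles and the largest block is unchanged.

\begin{definition}
An \emph{envelope certificate of order $k$} for $f\succeq\lambda$ consists of a real number $\alpha$ and SOHS $s_j\in\mc A_j$ of degree at most $2k-2$ such that
\begin{equation}\label{eq:cert}
f-\lambda-2\alpha+\sum_js_j\in Q_k^{\cs},\qquad
\alpha-\sum_j\Big(s_j-\frac1{2p}\Phi_j(s_j)\Big)\in Q_k^{\cs}.
\end{equation}
\end{definition}

Such a certificate has a direct meaning. Put $s=\sum_js_j$ and let $\ul A\in\mc D_\g^\infty$. The second condition gives $\|s(\ul A)\|\le\alpha+\frac12\|s(\ul A)\|$, so $s(\ul A)\preceq2\alpha$. The first then gives $f(\ul A)\succeq\lambda$.

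\begin{theorem}[Sparse nc Positivstellensatz]\label{thm:main}
Assume RIP and a ball constraint on each clique. For every sparse symmetric $f$:
\begin{enumerate}
\item[(i)] $\tau_k^{\cs}\le\tau_k^{\env}\le\tau_{k+1}^{\env}$, and $\tau_k^{\env}\to\lambda_{\min}(f)$;
\item[(ii)] $f\succeq\lambda$ has an envelope certificate of order $k$ if $\lambda<\tau_k^{\env}$, and has none if $\lambda>\tau_k^{\env}$.
\end{enumerate}
In particular, $f\succeq\lambda$ has an envelope certificate for every $\lambda<\lambda_{\min}(f)$.
\end{theorem}

\begin{proof}
(i) The two inequalities hold by definition, and Theorem \ref{thm:moment} gives $\tau_k^{\env}\le\lambda_{\min}(f)$. Let $\tau$ be the limit, which we may assume finite. Choose feasible pairs $(L_k,\Lambda_k)$ with $L_k(f)\to\tau$. By \eqref{eq:bounded}, a subsequence converges on every sparse word, to a functional $L\in\mc L_\infty$ and an envelope of it. Theorem \ref{thm:moment} gives $\lambda_{\min}(f)\le L(f)=\tau$.

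(ii) Given \eqref{eq:cert} and a feasible pair, apply $L$ to the first polynomial and $\Lambda$ to the second, and add. By \eqref{eq:env}, this yields $L(f)\ge\lambda$.

Conversely, work in the finite-dimensional space of pairs of sparse symmetric polynomials of degree at most $2k$. Consider the convex cone of all pairs
\[
\Big(q_1-\sum_js_j,\ \ q_2+\sum_j\big(s_j-\tfrac1{2p}\Phi_j(s_j)\big)\Big),\qquad q_1,q_2\in Q_k^{\cs},
\]
with $s_j$ as in the definition. Its dual cone consists of the pairs $(L,\Lambda)$ in which $\Lambda$ is an envelope of $L$. If there is no certificate, the cone misses the line $\{(f-\lambda-2\alpha,\alpha):\alpha\in\R\}$. Separation gives a nonzero pair in the dual cone with $L(f-\lambda)+\alpha(\Lambda(1)-2L(1))\le0$ for all $\alpha$. Hence $\Lambda(1)=2L(1)$, and $L(1)>0$ by \eqref{eq:bounded}. After scaling, $\tau_k^{\env}\le L(f)\le\lambda$.
\end{proof}

\subsection{CTP for the envelope hierarchy}

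\begin{theorem}\label{thm:ctp}
For all $k\ge k_{\min}$ and $j\in[p]$ there is a positive definite matrix $\mathbf P$, with the block structure of $\mathbf D_k^{\env}$, such that all symmetric functionals $L,\Lambda$ satisfy
\[
L(1)=1,\ \ \Lambda(1)=2\quad\Longrightarrow\quad\Tr\big(\mathbf P\,\mathbf D_k^{\env}(L,\Lambda,I_j)\,\mathbf P\big)=2k+3 .
\]
\end{theorem}

\begin{proof}
Put $\omega=\sum_{w\in\mathbf W_{k-1}^{I_j}}w^*w=\sum_{r<k}\Phi_j^r(1)$. The ball constraint is $1-\Phi_j(1)$, and $1-\Phi_j^r(1)=\sum_{l<r}\Phi_j^l(1-\Phi_j(1))$. Hence $k-\omega\in Q_k(\g_j)$. By Theorem \ref{thm:MBM}, both $1+\omega$ and $k+1-\omega+\frac1{2p}\Phi_j(\omega)$ lie in $Q_k^\circ(\g_j)$. Let $\mathbf G,\mathbf G'$ be positive definite block diagonal Gram matrices for them, and put $\mathbf P=\diag(\mathbf G^{1/2},\mathbf G'^{1/2},\mathbf I)$. The trace equals
\[
L(1+\omega)+\Lambda\big(k+1-\omega+\tfrac1{2p}\Phi_j(\omega)\big)+\Lambda\big(\omega-\tfrac1{2p}\Phi_j(\omega)\big)-L(\omega)=1+2(k+1).\qedhere
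\]
\end{proof}

After this change of basis, \eqref{eq:sdp} has the form required by the first order methods used in \cite{MBM}.

\subsection{When the standard hierarchy converges}

\begin{corollary}\label{cor:criterion}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\tau_k^{\cs}\to\lambda_{\min}(f)$ for every sparse symmetric $f$.
\item[(ii)] For all $L\in\mc L_\infty$ and $j\in[p]$, some element of $\mc L_\infty$ agrees with $L\circ\Phi_j$ on $\mc A_j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), each $L\in\mc L_\infty$ is nonnegative on the sparse elements of $Q(\g)$. The balls make $Q(\g)$ Archimedean, so $1$ is an order unit for it. By the M.~Riesz extension theorem, $L$ extends to a symmetric functional that is nonnegative on $Q(\g)$. Composing this extension with $\Phi_j$ gives (ii).

Assume (ii), and let $L^{(0)}=L\in\mc L_\infty$. Let $L^{(r+1)}$ be the sum over $j$ of the functionals that (ii) provides for $L^{(r)}$. Then $L^{(r)}(1)\le p^rL(1)$. So $\sum_r(2p)^{-r}L^{(r)}$ converges by \eqref{eq:bounded}, and it is an envelope of $L$. Now (i) follows from Theorem \ref{thm:moment} and the subsequence argument in Theorem \ref{thm:main}.
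\end{proof}

Condition (ii) holds when the unit balls are the only constraints, since the GNS tuple of $L\circ\Phi_j$ can then be completed by zeros.

\begin{remark}\label{rem:tracial}
Suppose that $L\in\mc L_k$ is tracial on each $\mc A_j$. Then $L(\Phi_j(q^*q))=L(q\,\Phi_j(1)\,q^*)\le L(q^*q)$, so $2L$ is an envelope of $L$. This explains why the obstruction appears neither for commuting variables nor in trace minimization.
\end{remark}

\section{Degree bounds}

We now compare envelope certificates with dense ones. Let $t$ be the height of the clique tree, that is, the largest distance from a vertex to the root.

\begin{theorem}\label{thm:rate}
Let $f$ be sparse and symmetric, and suppose that $f-\lambda\in Q_d(\g)$ for some $d\ge k_{\min}$. Then there is a constant $C$ such that
\[
\tau_k^{\env}\ \ge\ \lambda-C\,k^{-1/(21dt)}\qquad\text{for all }k\ge k_{\min}.
\]
Hence $f\succeq\lambda-\eps$ has an envelope certificate of order $O(\eps^{-21dt})$ as $\eps\to0$.
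\end{theorem}

The proof occupies \S\ref{sec:models}--\S\ref{sec:glue}. It replaces the unitaries in Theorem \ref{thm:moment} by approximate intertwiners of truncated GNS representations. Fix a feasible pair $(L,\Lambda)$ of \eqref{eq:sdp} with $k>d$, and let $0<\eps\le\frac14$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the problem and on the dense certificate. They do not depend on $k,\eps,L,\Lambda$, or on the parameter $E$ below.

\subsection{Finite-dimensional models}\label{sec:models}

Fix a clique $j$. Give the polynomials in $\mc A_j$ of degree less than $k$ the form $\lr{q,q'}=L(q'^*q)$, and divide by its null space. For $i\in I_j$, the rule $\lr{A_iq,q'}=L(q'^*X_iq)$ defines a symmetric operator with $\|A_iq\|^2\le L(q^*X_i^2q)$, by Cauchy--Schwarz. Do the same with $\Lambda$. Let $H_j$ be the complexified direct sum of the two spaces, and let $v,\xi$ be the two classes of $1$. Then $\sum_{i\in I_j}A_i^2\preceq1$, and
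\begin{equation}\label{eq:model}
\lr{q(\ul A)v,v}=L(q),\qquad\lr{q(\ul A)\xi,\xi}=\Lambda(q),\qquad\lr{q(\ul A)v,\xi}=0
\end{equation}
for $q\in\mc A_j$ of degree at most $2k-2$.

Consider the $\ell^2$ space with orthonormal basis the pairs $(w,e)$, where $w\in\mc A_j$ is a word and $e\in\{v,\xi\}$. Let $R$ send $(w,e)$ to $2^{-|w|-1}w(\ul A)e\in H_j$. Let $R_D$ agree with $R$ for $|w|\le D$ and vanish on the other pairs. The ball gives $\sum_{|w|=r}\|w(\ul A)e\|^2\le\|e\|^2$, and $\|v\|^2+\|\xi\|^2=3$. In the Hilbert--Schmidt norm, therefore,
\begin{equation}\label{eq:R}
\|R\|_{\HS}\le1,\qquad\|R-R_D\|_{\HS}\le2^{-D}.
\end{equation}
Since $R$ is onto, $RR^*=4^{-N}$ for an operator $N\succeq0$, which we call the \emph{depth}. Unlike the degree, it also controls the coefficients needed to produce a vector.

Let $\Pi_E$ be the spectral projection of $N$ for $[0,E]$. Fix a smooth, compactly supported $\chi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_E=\chi(N/E)$.

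\begin{lemma}\label{lem:depth}
For $i\in I_j$ and $E\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\|2^NA_i2^{-N}\|$, $\|2^Nv\|$ and $\|2^N\xi\|$ are at most $2$, and $\Pi_E$ has rank at most $4^E$.
\item[(b)] Each $\eta\in\CC^\nu\otimes\ran\Pi_E$ equals $(1\otimes R)\gamma$ for some $\gamma$ with $\|\gamma\|\le2^E\|\eta\|$.
\item[(c)] $\|[A_i,\chi_E]\|\le C/E$.
\item[(d)] If $g\in\g_j$ and $E\le k/2$, then $\Pi_E\,g(\ul A)\,\Pi_E\succeq-C2^{-k/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By construction, $A_iRR^*A_i$, $vv^*$ and $\xi\xi^*$ are each at most $4RR^*$. Also $\Pi_E\preceq4^ERR^*$ and $\Tr RR^*\le1$.

(b) Take $\gamma=(1\otimes R^*4^N)\eta$.

(c) The norm of the entire function $z\mapsto2^{zN}A_i2^{-zN}$ depends only on $\operatorname{Re}z$. It is at most $2$ for $\operatorname{Re}z=\pm1$, by (a) and its adjoint, and hence on the strip between these lines. Cauchy's estimate at $0$ gives $\|[N,A_i]\|\le2/\ln2<3$. Thus $\|[e^{\sqrt{-1}\,\theta N},A_i]\|\le3|\theta|$ for real $\theta$. Now apply Fourier inversion to $\chi$.

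(d) Let $D=k-1-d$. By \eqref{eq:model}, the quadratic form of $g(\ul A)$ is nonnegative on $\ran R_D$. By (b) and \eqref{eq:R}, a unit vector in $\ran\Pi_E$ is within $2^{E-D}$ of that space. Finally, $\|g(\ul A)\|\le C$.
\end{proof}

\subsection{Approximate intertwiners}

Let $j,j'$ be two cliques, and put $S=I_j\cap I_{j'}$. Primes mark the objects that belong to $j'$. The first lemma uses only $L$. The averaging in its proof goes back to Berg's technique \cite{Berg}, and a similar device is applied to nc moment relaxations in \cite{CV}.

\begin{lemma}\label{lem:start}
Let $E=\lceil1/\eps\rceil<k$. There is a contraction $T:H_j\to H_{j'}$ with $T=\Pi'_{2E}T\Pi_{2E}$ such that $\|Tv-v'\|$, $\|T^*v'-v\|$ and $\|A_i'T-TA_i\|$, for $i\in S$, are at most $C\eps$.
\end{lemma}

\begin{proof}
Let $P_r$ project onto the span of the vectors $w(\ul A)v$ with $w\in\mathbf W_r^S$, and put $P_{-1}=0$. By \eqref{eq:model}, the rule $w(\ul A)v\mapsto w(\ul A')v'$ defines a partial isometry $J$ with initial space $\ran P_E$. For $i\in S$ we have $A_i'J=JA_i$ on $\ran P_{E-1}$.

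Since $A_i$ maps $\ran P_r$ into $\ran P_{r+1}$, we have $[A_i,P_r]=K_r-K_r^*$ with $K_r=(P_{r+1}-P_r)A_i(P_r-P_{r-1})$. The contractions $K_r$ have orthogonal initial spaces and orthogonal ranges. So $P=\frac1E\sum_{r=0}^{E-1}P_r$ satisfies $\|[A_i,P]\|\le2/E$, and $JP$ intertwines up to $2/E$. Moreover $JPv=v'$ and $(JP)^*v'=v$. Take $T=\chi_E'JP\chi_E$ and use Lemma \ref{lem:depth}(a),(c).
\end{proof}

The second lemma is where the envelope enters. It transfers all vectors of bounded depth to the other clique.

\begin{lemma}\label{lem:transfer}
There is a constant $C_1$ with the following property. Let $E\ge1/\eps$ be an integer, and let $k\ge2C_1\eps^{-4}E$. Then there are integers $r$ and $E'\in[2E,C_1\eps^{-4}E]$, and a contraction $T:H_j\to H_{j'}\otimes\CC^r$, such that
\[
T=(\Pi'_{E'}\otimes1)\,T\,\Pi_{E'},\qquad T^*T\,\Pi_E=\Pi_E,\qquad\|(A_i'\otimes1)T-TA_i\|\le C\eps\quad(i\in S).
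\]
\end{lemma}

\begin{proof}
Put $\delta=\eps^2$, $F=2E$ and $M=1+4n/\delta$. Let $m\ge F$ be the least integer with $(1+\delta/M)^m\ge6(4p)^F$, and put $E'=2m+3$. Then $E'\le C_1\eps^{-4}E$ for a suitable $C_1$, and so $2m+2F<k$.

Write $\Pi=\Pi_F$ and $\Pi'=\Pi'_{E'}$. Both are nonzero by Lemma \ref{lem:depth}(a). Let $\nu\le4^F$ be the rank of $\Pi$. Let $(b_l)$ list the polynomials $X_i$ and $X_i^2$ for $i\in S$. Let $B_l$ and $B_l'$ be the compressions of $b_l(\ul A)$ to $\ran\Pi$ and of $b_l(\ul A')$ to $\ran\Pi'$. Fix a unit vector $u\in\ran\Pi'$, and put $\beta_l=\lr{B_l'u,u}$.

\smallskip
\emph{Step 1.} We claim that for Hermitian $\nu\times\nu$ matrices $a_l$ of norm at most $1/\delta$,
\begin{equation}\label{eq:pencil}
1+\sum_la_l\otimes(B_l'-\beta_l)\succeq0\quad\Longrightarrow\quad1+\sum_la_l\otimes(B_l-\beta_l)\succeq-C_2\delta,
\end{equation}
with a constant $C_2$. Consider the matrix polynomials $a=1+\sum_la_l\otimes(b_l-\beta_l)$ and $c=1-a/M$. We omit identity factors on $\CC^\nu$. At both $\ul A$ and $\ul A'$ we have $\|a\|\le M$ and $0\preceq c\preceq2$. The hypothesis of \eqref{eq:pencil} gives $\|\Pi'c(\ul A')\Pi'\|\le1$. Lemma \ref{lem:depth}(a) gives $\|2^{N'}c(\ul A')2^{-N'}\|\le4$.

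For a unit vector $z\in\CC^\nu$, put $x_s=c(\ul A')^s(z\otimes\xi')$. Then
\[
\|(1-\Pi')x_s\|\le2^{1-E'}4^s=4^{s-m-1},\qquad\|\Pi'x_{s+1}\|\le\|\Pi'x_s\|+2\|(1-\Pi')x_s\|.
\]
Summing over $s$ gives
\begin{equation}\label{eq:power}
\|c(\ul A')^m(z\otimes\xi')\|\le\sqrt2+\tfrac23\le3 .
\end{equation}

Let $q$ be a polynomial of degree at most $2m$ in the letters of $S$. By \eqref{eq:iter} and \eqref{eq:model},
\[
\|q(\ul A)R_{2F}\|_{\HS}^2\le\sum_{s=0}^{2F}2\cdot4^{-s-1}(2p)^s\,\Lambda(q^*q)\le p^{2F}\|q(\ul A')\xi'\|^2 .
\]
The resulting inequality extends to complex $q$, by adding its instances for the real and imaginary parts. Apply it to the entries of $c^m$, and sum using \eqref{eq:power}. This gives $\|c(\ul A)^m(1\otimes R_{2F})\|_{\HS}^2\le9\nu p^{2F}$.

Now let $\eta\in\CC^\nu\otimes\ran\Pi$ be a unit vector. Take $\gamma$ from Lemma \ref{lem:depth}(b), and put $\eta_0=(1\otimes R_{2F})\gamma$. Then $\|\eta-\eta_0\|\le2^{-F}$ and $\|c(\ul A)^m\eta_0\|\le3(4p)^F$. By Jensen's inequality,
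\[
\left(\frac{\lr{c(\ul A)\eta_0,\eta_0}}{\|\eta_0\|^2}\right)^m\le\frac{\|c(\ul A)^m\eta_0\|}{\|\eta_0\|}\le6(4p)^F\le\Big(1+\frac\delta M\Big)^m .
\]
Thus $\lr{a(\ul A)\eta_0,\eta_0}\ge-\delta\|\eta_0\|^2$, and so $\lr{a(\ul A)\eta,\eta}\ge-4\delta-3M2^{-F}$. Since $F\ge2/\eps$, this proves \eqref{eq:pencil}.

\smallskip
\emph{Step 2.} We use the separation theorem of Effros and Winkler \cite{EW} in the following form. Let $\mc K$ be a set of tuples of Hermitian matrices of all sizes, which contains $0$, is closed in each size, and is stable under direct sums and compressions by isometries. If a tuple $K^\circ$ of size $\nu$ is not in $\mc K$, then there are Hermitian $\nu\times\nu$ matrices $a_l$ such that $1+\sum_la_l\otimes K_l$ is psd for all $K\in\mc K$, but not for $K=K^\circ$.

Let $\mc K$ consist of the tuples $(\Psi(B_l')-\beta_l+Z_l)_l$. Here $\Psi$ is a unital completely positive map from the operators on $\ran\Pi'$ to a matrix algebra, and the $Z_l$ are Hermitian of norm at most $\delta$. This set has the required properties. It contains $(B_l'-\beta_l)_l$. Taking for $\Psi$ the vector state at $u$ shows that it also contains all scalar tuples with entries in $[-\delta,\delta]$. Hence any pencil as above has $\|a_l\|\le1/\delta$ and satisfies the hypothesis of \eqref{eq:pencil}. By Step 1 it is psd at $K^\circ=((B_l-\beta_l)/(1+C_2\delta))_l$. So $K^\circ\in\mc K$, and some $\Psi$ satisfies $\|\Psi(B_l')-B_l\|\le C\delta$ for all $l$.

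\smallskip
\emph{Step 3.} By Stinespring's theorem, $\Psi(x)=V^*(x\otimes1)V$ for an isometry $V:\ran\Pi\to\ran\Pi'\otimes\CC^r$. Extend $V$ by zero to $H_j$, and put $T=V\chi_E$. Since $\Pi\chi_E=\chi_E$, the first two assertions hold.

For $i\in S$, put $Y=A_i$ and $Y'=A_i'\otimes1$. Step 2 says that $V^*Y'V=\Pi Y\Pi+O(\delta)$ and $V^*Y'^2V=\Pi Y^2\Pi+O(\delta)$. Hence $\Delta=Y'V-VY\Pi$ satisfies
\[
\Delta^*\Delta=\Pi Y(1-\Pi)Y\Pi+O(\delta).
\]
By Lemma \ref{lem:depth}(c), $(1-\Pi)Y\chi_E=(1-\Pi)[Y,\chi_E]=O(\eps)$, so $\Delta\chi_E=O(\eps)$. Finally,
$Y'T-TY=\Delta\chi_E+V[Y,\chi_E]=O(\eps)$.
\end{proof}

\subsection{Gluing along the clique tree}\label{sec:glue}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We show that $L(f)\ge\lambda-C\eps$ whenever $k\ge C_3\eps^{-21dt}$, for a suitable constant $C_3$. This gives the bound for large $k$. The remaining orders are covered by \eqref{eq:bounded}, and the certificate comes from Theorem \ref{thm:main}(ii).

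Put $\mc H=\bigoplus_jH_j\otimes\ell^2$. Let $A_i$ act on the $j$-th summand through the model of clique $j$ if $i\in I_j$, and as zero otherwise. Identify $H_j$ with its first copy, and write $v_j$ for its vector $v$. A \emph{window} of depth $E$ is a subspace $\bigoplus_j\mc F_j$ with $\mc F_j=\ran\Pi_E\otimes\CC^\mu\subseteq H_j\otimes\ell^2$. Here $\CC^\mu$ is spanned by the first $\mu$ basis vectors.

We maintain a growing window and, for each edge $\{j,j'\}$ of the tree, a unitary $U_{j'j}=U_{jj'}^*$ on $\mc H$. It is the identity on $(\mc F_j\oplus\mc F_{j'})^\perp$, and it satisfies
\begin{equation}\label{eq:U}
U_{j'j}v_j=v_{j'}+O(\eps),\qquad[U_{j'j},A_i]=O(\eps)\quad(i\in I_j\cap I_{j'}).
\end{equation}
Start with depth $2\lceil1/\eps\rceil$, $\mu=1$ and $U_{j'j}=\exp(\frac\pi2G)$, where $G=T-T^*$ and $T$ comes from Lemma \ref{lem:start}. The first part of \eqref{eq:U} holds because $x(\theta)=v_j\cos\theta+v_{j'}\sin\theta$ solves $\dot x=Gx+O(\eps)$. The second holds because $\|[e^G,A]\|\le\|[G,A]\|$ for every skew-adjoint $G$.

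\smallskip
\emph{Pushing along an edge.} A \emph{push} from $j$ to $j'$ is the following update. Take $T$ from Lemma \ref{lem:transfer} at the current depth $E$. Let $\widetilde T$ act as $T\otimes1$ from $H_j\otimes\CC^\mu$ into the next $r\mu$ copies of $H_{j'}$ beyond the window, and as zero elsewhere. The unitary $\Omega=\exp(\frac\pi2(\widetilde T-\widetilde T^*))$ fixes $\mc F_{j'}$ pointwise. It agrees with $\widetilde T$ on $\mc F_j$, since $\widetilde T^*\widetilde T$ is the identity there. Replace $U_{j'j}$ by $\Omega U_{j'j}$, and enlarge the window to depth $E'$ and $(r+1)\mu$ copies. Then:
\begin{itemize}
\item The new $U_{j'j}$ maps the old $\mc F_j$ into the new $\mc F_{j'}$, because the old unitary preserved $\mc F_j\oplus\mc F_{j'}$.
\item Each earlier relation $U_{j'j}x=x'$ with $x\in\mc F_j$ and $x'\in\mc F_{j'}$ survives a push in either direction.
\item The estimates \eqref{eq:U} survive with a larger constant. Indeed, $[\Omega,A_i]=O(\eps)$ for shared letters, and $v_{j'}$ is within $O(\eps)$ of $\mc F_{j'}$.
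\end{itemize}
A \emph{round} consists of pushes along distinct edges, all made from the same window and followed by one common enlargement. It multiplies the depth by at most $C_1\eps^{-4}$.

\smallskip
\emph{Vectors for all words.} We construct $x_w^j\in\mc F_j$ of norm at most $1$, for all $j$ and all $w\in\mathbf W_{2d}$, sparse or not. They will satisfy
\begin{gather}
U_{j'j}x_w^j=x_w^{j'}\quad\text{for every edge }\{j,j'\},\label{eq:x1}\\
x_1^j=v_j+O(\eps),\qquad x_{X_iw}^j=A_ix_w^j+O(\eps)\quad(i\in I_j,\ |w|<2d).\label{eq:x2}
\end{gather}
We proceed by length, and first define each new vector at one clique. For the empty word, project $v_1$ onto the window. For the words $X_iw$ of the next length, double the depth $E$ of the window once. For each such word, choose a clique $j$ with $i\in I_j$ and project $A_ix_w^j$ onto the window. By Lemma \ref{lem:depth}(a), the error in both cases is at most $2^{1-E}=O(\eps)$.

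Next make $t$ rounds toward the root, beginning with the edges farthest from it, and then $t$ rounds away from the root, beginning with the nearest. For the empty word only the second sweep is needed. After a push from $j$ to $j'$, set $x_u^{j'}=U_{j'j}x_u^j$ for each new word $u$ that has a vector at $j$ and none at $j'$. Every new word reaches all cliques and crosses each edge exactly once. This gives \eqref{eq:x1}. By \eqref{eq:U} and \eqref{eq:x1}, the first estimate in \eqref{eq:x2} passes along every edge, and the second along every edge whose two cliques contain $i$. The cliques containing $i$ form a subtree, so \eqref{eq:x2} follows.

There are $(4d+1)t$ rounds and $2d$ doublings. The final depth is therefore at most $C\eps^{-1-4(4d+1)t}\le C\eps^{-21dt}$. For large $C_3$, every use of Lemmas \ref{lem:start} and \ref{lem:transfer} is justified, and the final depth is at most $k/2$.

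\smallskip
\emph{Evaluating the dense certificate.} Extend $w\mapsto x_w^j$ linearly. By \eqref{eq:x1}, the inner product $\lr{x_w^j,x_u^j}$ does not depend on $j$, and we write it as $\lr{x_w,x_u}$. Define $\widetilde L(q)=\operatorname{Re}\lr{x_q,x_1}$ for all $q\in\R\lr{\ul X}$ of degree at most $2d$.

Computing in a clique that contains $i$, we get $\lr{x_{X_iw},x_u}=\lr{x_w,x_{X_iu}}+O(\eps)$ from \eqref{eq:x2}. Let $q^*gq$, with $g\in\g_j$, be a term of the dense certificate. Moving the letters of $q^*$ across one at a time, and then computing in clique $j$, gives
\[
\widetilde L(q^*gq)=\operatorname{Re}\lr{x_{gq},x_q}+O(\eps)=\lr{g(\ul A)x_q^j,x_q^j}+O(\eps)\ge-C\eps .
\]
The last step is Lemma \ref{lem:depth}(d). Hence $\widetilde L(f-\lambda)\ge-C\eps$. By \eqref{eq:x2} and \eqref{eq:model}, $\widetilde L(w)=L(w)+O(\eps)$ for every sparse word $w$ of length at most $2d$. Therefore $L(f)\ge\lambda-C\eps$.
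\end{proof}

\subsection{Convex constraints and a lower bound}

The standard hierarchy can fail on intersections of balls, by Remark \ref{rem:convex}. The envelope hierarchy converges there at a polynomial rate for every objective.

\begin{corollary}
Suppose that each $g\in\g$ is a positive multiple of $1-\ell_0-\sum_r\ell_r^2$ for some linear forms $\ell_0,\ell_1,\dots$. Then $\lambda_{\min}(f)-\tau_k^{\env}=O(k^{-1/(21dt)})$ with $d=\lfloor\deg f/2\rfloor+1$.
\end{corollary}

\begin{proof}
For such constraints, the convex Positivstellensatz \cite[Theorem 1.1]{HKM} states that a symmetric polynomial of degree at most $2d-1$ lies in $Q_d(\g)$ if it is psd at all feasible matrix tuples. Apply it to $f-\lambda_{\min}(f)$, and use Theorem \ref{thm:rate}.
\end{proof}

The next example shows that a polynomial loss cannot be avoided in Theorem \ref{thm:rate}.

\begin{proposition}\label{prop:lower}
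There is a problem with two cliques in which $\lambda_{\min}(f)=0$ and $f\in Q_2(\g)$, but $|\tau_k^{\env}|$ is not $O(k^{-5})$.
\end{proposition}

\begin{proof}
Take the cliques $\{Y_1,Y_2,X\}$ and $\{Y_1,Y_2,Z\}$, their balls, and the equation $h=Y_1Y_2+Y_2Y_1=0$. Put
\[
q_1=Y_1X+Y_2Z-Y_1Y_2,\qquad q_2=Y_2X+Y_1Z,\qquad f=q_1^*q_1+q_2^*q_2-XhZ-ZhX .
\]
The terms containing both $X$ and $Z$ cancel, so $f$ is sparse. It lies in $Q_2(\g)$ because $2(XhZ+ZhX)=(X+Z)h(X+Z)-(X-Z)h(X-Z)$. For $(a,b)\in[-\frac12,\frac12]^2$, the tuple
\[
Y_1=a\sigma_z,\qquad Y_2=b\sigma_x,\qquad X=\frac{a^2b}{a^2+b^2}\,\sigma_x,\qquad Z=-\frac{ab^2}{a^2+b^2}\,\sigma_z,
\]
taken to be zero at the origin, is feasible and annihilates $q_1$, $q_2$ and $f$. So $\lambda_{\min}(f)=0$. The terms of $f$ that contain $X$ have total normalized trace $-\varphi(a,b)$, where $\varphi=a^4b^2/(a^2+b^2)$. The other terms have total normalized trace $\varphi(a,b)$.

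Let $e_k$ be the uniform distance on the square from $\varphi$ to the polynomials of degree at most $2k$. By the Hahn--Banach theorem, there are probability measures $\mu_1,\mu_2$ on the square with equal moments up to degree $2k$ and $\int\varphi\,d(\mu_1-\mu_2)=2e_k$. On clique $j$, let $L$ be the $\mu_j$-average of the normalized trace. The two definitions agree on the overlap. By Remark \ref{rem:tracial}, the pair $(L,2L)$ is feasible for \eqref{eq:sdp}, so $\tau_k^{\env}\le-2e_k$.

Suppose that $e_k=O(k^{-5})$. Best approximations for $k=2^r$ and $k=2^{r+1}$ then differ by $O(2^{-5r})$. By Bernstein's inequality, the derivatives of order at most four of these differences are $O(2^{-r})$ on a smaller square. Hence $\varphi$ is $C^4$ near the origin. Being homogeneous of degree four, it would be a polynomial, which it is not.
\end{proof}

\section{Conclusion}

We have shown that local nc moments which agree on overlaps need not come from a feasible operator tuple, and that they do exactly when they have an envelope. This restores convergence of sparse eigenvalue optimization under RIP and ball constraints. The cliques, the maximal block size and CTP are all kept, and dense bounds are recovered at a polynomial rate.

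The exponent in Theorem \ref{thm:rate} has not been optimized, and we do not know whether it can be made independent of $d$ and $t$. We have not run numerical experiments. A natural next step is to solve \eqref{eq:sdp} by first order methods on the sparse quadratic problems of \cite{MBM}, and to see how often the envelope improves the bound at low order.

\end{document}
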